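# Collective Excitation and Optimal Regret in Mean Field Stochastic Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kizilkale and Caines showed that agents who must identify their own linear dynamics can reach an approximate mean field (MF) Nash equilibrium by adding a diminishing dither to their controls. This paper determines how small the loss incurred on the way can be. The loss is the Nash regret over a horizon $T$: the expected gain of a fully informed deviator, with the other controls held fixed, averaged over a population whose size tends to infinity. We assume nondegenerate noise, common cost weights, a bounded Lipschitz coupling, and a parameter density bounded above and below on a convex body. The upper bounds also require that this density be known and that a common Lyapunov function exist.

Up to constant factors, the least regret is given by a variational formula. It weighs the failure of a mass trajectory to be an equilibrium against the excitation which that trajectory supplies. The lower bound holds even when every agent observes the whole population.

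Three consequences follow. (i) Under the contraction hypothesis of Kizilkale and Caines, the least regret of agents with two or more inputs has order $\sqrt T$. (ii) For scalar agents with a hyperbolic tangent coupling, the order is $\sqrt T$, $T^{1/4}$ or $\log T$ according as the coupling gain is below, at or above the boundary of that hypothesis. Other couplings, each with a unique equilibrium, give every exponent in $(0,1/2)$. (iii) There is a population of oscillators whose least regret has order $\sqrt T$ under local information, and order $\log T$ once a public coin is added.

## I. Introduction

*Overview*

In an MF linear quadratic Gaussian game, each of many agents steers its own system toward a signal formed from the population average [2], [3]. Kizilkale and Caines [1] made this theory adaptive. Their agents estimate their own dynamics, estimate the population distribution from a sample of other agents, and apply certainty equivalence controls. The outcome is an $\epsilon$-Nash equilibrium for the long run average cost.

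That criterion ignores any loss which is $o(T)$ over a horizon $T$, and rates of convergence are left open in [1]. Two features of the construction bear on the rate. Each agent injects a dither whose expected energy on $[0,T]$ has order $\sqrt T\log T$. A contraction hypothesis is also imposed, so that the MF equations have a unique solution. We show that the two are linked. Under contraction, with at least two inputs, no law has regret smaller than this dither budget by more than a logarithmic factor. At the boundary of the hypothesis, polynomial improvements become possible.

*Regret in Stochastic Adaptive Control*

The dither in [1] follows [4]. It is needed because optimal feedback conceals parameter directions on which the optimal gain depends [5]. For one regulator this leads to regret of order $\sqrt T$ [6]–[9]. The boundary between logarithmic and square-root regret for structured regulators is studied in [10]. It is also classical that a sufficiently rich exogenous reference can make a tracker self-tuning [11]. Regret upper bounds for Thompson sampling in MF teams and in stochastic games appear in [12], [13].

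*Collective Excitation*

In an MF game the reference is produced by the learners themselves, so an agent who moves with the mass gains information at a reduced price. The following heuristic suggests the size of the effect. Suppose that the equilibrium is zero, and that holding the mass at distance $a$ from it violates the equilibrium condition by $a^p$. This costs $a^{2p}T$ and supplies information $a^2T$, which leaves an estimation loss of $a^{-2}$. The best choice of $a$ gives $T^{1/(p+1)}$. A private dither corresponds to $p=1$.

Theorem 2.1 gives the exact order of this tradeoff under assumptions A1–A3 below, with the population limit taken at a fixed horizon. Its lower bound must allow the mass to be random and to react to each agent's noise. Section IV evaluates the formula for contractive couplings, across a bifurcation, and in a model with sunspot equilibria. We know of no earlier result in which the regret exponent is set by the degeneracy of an MF equilibrium, or lowered by sunspot equilibria.

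Several tools are borrowed. The concealed parameter direction comes from [5], [6], and the comparison of information with regret from [6], [8]. The upper bound uses doubling epochs as in [6] and the method of mixtures as in [14]. Building sunspot equilibria from an indeterminate steady state is a standard idea in economics [15], [16]. The lower bound in the last example adapts Popov's frequency domain argument [17].

*Notation*

We write $|\cdot|$ for the Euclidean or operator norm and $|x|_Q^2=x^\top Qx$. The $L^2$ norm on a time interval $I$ is $\|\cdot\|_I$, and $\|\cdot\|=\|\cdot\|_{[0,T]}$. Unless stated otherwise, the positive constants $c,C,N_0,T_0$ depend only on the data $\Theta,F,Q,R,D,\gamma,M$ introduced below. The relation $a\asymp b$ means $cb\le a\le Cb$. Throughout, $T\ge2$.

## II. Problem Formulation and Control Law Specification

### A. The Population Model and the Nash Regret

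Consider $N$ agents with dynamics

$$dx_i=(A_ix_i+B_iu_i)\,dt+D\,dw_i,\qquad x_i(0)=0,\tag{1}$$

where $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^d$. No agent knows any of the parameters $\theta_i=[A_i,B_i]$. Put $x^N=N^{-1}\sum_ix_i$ and $m^N=m(x^N)$. The constant offset of [1] is absorbed into the function $m$.

**A1:** The $\theta_i$ are independent with distribution $F$. This distribution is carried by a compact convex set $\Theta\subset\mathbb R^{n\times(n+d)}$ with nonempty interior, on which it has a density $f$ bounded above and away from zero. Every pair in $\Theta$ is controllable. The $w_i$ are independent standard Wiener processes, independent of the parameters. The matrix $D$ is invertible, and the cost weights $Q,R$ are positive definite.

**A2:** The function $m$ is $\gamma$-Lipschitz and $|m|\le M$.

For $\theta=[A,B]$, let $\Pi_\theta>0$ solve $A^\top\Pi+\Pi A-\Pi BR^{-1}B^\top\Pi+Q=0$. Set $K_\theta=R^{-1}B^\top\Pi_\theta$ and $A_*=A-BK_\theta$. The next assumption is used only for upper bounds.

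**A3:** There is $P>0$ such that $(A-BK_{\theta'})^\top P+P(A-BK_{\theta'})\le-I$ for all $[A,B],\theta'\in\Theta$.

It holds on a sufficiently small neighbourhood of any controllable pair, and for stable scalar plants with $B>0$.

The cost of agent $i$ is

$$J_i(u_i,u_{-i})=\mathbb E\Big[\int_0^T\big(|x_i-m^N|_Q^2+|u_i|_R^2\big)dt+|x_i(T)|^2_{\Pi_{\theta_i}}\Big].\tag{2}$$

As in [8], the terminal weight makes the optimal gain constant in time.

Agents may use a public random signal and private random signals. These are revealed over time, and are independent of each other, of the parameters and of the noises. A *profile* is a family of nonanticipative feedback laws for which (1) has a unique strong solution with $\mathbb E\|u_i\|^2<\infty$. The laws may depend on $N$, $T$ and all the model data, including $F$.

*The Local Set $\mathcal U_l^N$:* each agent uses its own state and its private signal.

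*The Public Signal Set $\mathcal U_p^N$:* each agent may also use the public signal.

*The Full Observation Set $\mathcal U_f^N$:* each agent uses the filtration $\mathcal G_t$ generated by all states and signals. Past controls are functions of these, so this set includes the observation pattern of [1].

A deviator may use any square integrable control that is progressive for $\mathcal F_t=\mathcal G_t\vee\sigma(\theta_1,\dots,\theta_N)$. Define

$$\mathcal R_i(u)=J_i(u_i,u_{-i})-\inf_{u_i'}J_i(u_i',u_{-i}),\qquad \mathcal R^N(u)=\frac1N\sum_i\mathcal R_i(u).\tag{3}$$

The control processes $u_{-i}$ are held fixed in (3). For profiles in $\mathcal U_p^N$ this is the same as holding the feedback laws fixed. The least regrets are

$$\mathcal R_a(T)=\liminf_{N\to\infty}\ \inf_{u\in\mathcal U_a^N}\mathcal R^N(u),\qquad a\in\{l,p,f\},$$

and they satisfy $\mathcal R_f\le\mathcal R_p\le\mathcal R_l$.

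### B. Scenarios

A *scenario* is a progressive process $z$ on $[0,T]$ with $|z|\le M$, defined on any probability space with a filtration $\mathcal H_t$. It represents a proposed course for the tracked signal. The optimal feedforward input and the closed loop response operator are

$$v_\theta[z](t)=R^{-1}B^\top\!\int_t^Te^{A_*^\top(s-t)}Q\,\mathbb E[z(s)\mid\mathcal H_t]\,ds,\qquad (L_\theta v)(t)=\int_0^te^{A_*(t-s)}Bv(s)\,ds.\tag{4}$$

An infinite population which tracks $z$ has mean state $\bar x[z]=\int L_\theta v_\theta[z]\,dF(\theta)$. The MF equation is $z=m(\bar x[z])$. Define the *residual* and the *excitation* of a scenario by

$$\rho[z]=\mathbb E\|z-m(\bar x[z])\|^2,\qquad \lambda_\theta(t)=\lambda_{\min}\Big(\int_0^tv_\theta[z]\,v_\theta[z]^\top ds\Big),$$

and put

$$\Lambda_\theta=\int_1^T\frac{dt}{\sqrt t+\lambda_\theta(t)},\qquad \Gamma[z]=\rho[z]+\mathbb E\int_\Theta\Lambda_\theta\,dF(\theta).\tag{5}$$

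Let $\Gamma(T)$ be the infimum of $\Gamma[z]$ over all scenarios, and $\Gamma_0(T)$ the infimum over deterministic ones. We have $\lambda_\theta(t)\le Ct$, and Schauder's theorem provides a deterministic scenario with zero residual. Hence

$$c\log T\le\Gamma(T)\le\Gamma_0(T)\le2\sqrt T.\tag{6}$$

### C. The Scenario Tracking Law

Fix a scenario, let its filtration be the public signal, and write $v_\theta=v_\theta[z]$. A deterministic scenario needs no public signal. Each agent proceeds as follows, with $\psi=(x^\top,u^\top)^\top$ and $t_k=2^k$.

> **Specification of the Scenario Tracking Law**
>
> (i) On $[0,1)$, apply $u=-K_{\theta'}x$ for a fixed $\theta'\in\Theta$.
>
> (ii) At time $t_k$, $k\ge0$, form $V_k=I+\int_0^{t_k}\psi\psi^\top dt$. Let $\hat\theta_k$ be the Frobenius projection onto $\Theta$ of $\big(\int_0^{t_k}dx\,\psi^\top\big)V_k^{-1}$.
>
> (iii) Set $\chi_k=1$ if $\lambda_{\min}(V_k)<\sqrt{t_k}$, and $\chi_k=0$ otherwise.
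>
> (iv) On $I_k=[t_k,t_{k+1})$, apply
> $$u(t)=-K_{\hat\theta_k}x(t)+v_{\hat\theta_k}(t)+\chi_kt_k^{-1/4}\varepsilon_{\lfloor t\rfloor},$$
> where the $\varepsilon_j$ are private, independent and uniform on $\{-1,1\}^d$.

An agent therefore dithers only when its accumulated excitation is inadequate.

### D. The Optimal Order of Regret

**Theorem 2.1** (*Collective Excitation Theorem*). Let A1 and A2 hold, and let $T\ge T_0$.

(a) $\mathcal R_f(T)\ge c\,\Gamma(T)$ and $\mathcal R_l(T)\ge c\,\Gamma_0(T)$.

(b) Suppose that A3 also holds and $N\ge N_0$. Some profile in $\mathcal U_p^N$ satisfies $\max_i\mathcal R_i\le C(\Gamma(T)+T/N)$, and some profile in $\mathcal U_l^N$ satisfies $\max_i\mathcal R_i\le C(\Gamma_0(T)+T/N)$.

Consequently, under A1–A3,

$$\mathcal R_f(T)\asymp\mathcal R_p(T)\asymp\Gamma(T),\qquad \mathcal R_l(T)\asymp\Gamma_0(T).$$

When $F$ is known, observing the entire population is thus worth no more, in order of magnitude, than a public signal unrelated to the system. The constants depend on $m$ only through $\gamma$ and $M$, so the theorem applies uniformly across a bifurcation.

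Theorem 2.1 rests on Propositions 3.2 and 3.3, and these rest on Lemmas 3.1, A.1 and A.2. The theorems of Section IV then follow by estimating (5).

## III. Properties of the Tracking Errors

We first express regret as a tracking error. Write $v_i^{\mathcal F}[z]$ for (4) with parameter $\theta_i$ and filtration $\mathcal F$.

**Lemma 3.1.** Let A1 and A2 hold and $N\ge N_0$. For any profile, the error $e_i^{\mathcal F}=u_i+K_{\theta_i}x_i-v_i^{\mathcal F}[m^N]$ satisfies

$$c\,\mathbb E\|e_i^{\mathcal F}\|^2-CT/N\le\mathcal R_i\le C\,\mathbb E\|e_i^{\mathcal F}\|^2+CT/N.$$

The proof is in Appendix A. The next result says that every profile pays for the scenario which it generates.

**Proposition 3.2.** Let A1 and A2 hold. For $u\in\mathcal U_f^N$, regard $m^N$ as a scenario with filtration $\mathcal G$. Then

$$\Gamma[m^N]\le C\big(1+\mathcal R^N(u)\big)+o(1),$$

where $o(1)\to0$ as $N\to\infty$ with $T$ fixed, uniformly over profiles.

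The proof is in Appendix B. Conversely, every scenario can be implemented at its stated price.

**Proposition 3.3.** Let A1–A3 hold and $N\ge N_0$. For every scenario $z$, the scenario tracking law gives $\max_i\mathcal R_i\le C(\Gamma[z]+T/N)$.

Proposition 3.3 and Theorem 2.1 are proved in Appendix C.

## IV. The Principal Asymptotic Results

All three theorems of this section are proved in Appendix D. Their lower bounds do not use A3.

### A. Contractive Couplings

In the present model, the contraction hypothesis of [1] reads

$$\kappa:=\gamma\,|R^{-1}|\,|Q|\int_\Theta|B|^2\Big(\int_0^\infty|e^{A_*t}|\,dt\Big)^2dF<1.\tag{7}$$

Under (7) the equation $z^*=m(\bar Gz^*)$ has a unique solution, where $\bar G=\int A_*^{-1}BR^{-1}B^\top A_*^{-\top}Q\,dF$. The corresponding steady feedforward input is $v_\theta^*=-R^{-1}B^\top A_*^{-\top}Qz^*$. Put $\lambda_\theta^*=\lambda_{\min}(v_\theta^*v_\theta^{*\top})$.

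**Theorem 4.1.** Let A1–A3 and (7) hold, and let $T\ge T_0$. With constants that also depend on $\kappa$,

$$\mathcal R_f(T)\asymp\mathcal R_l(T)\asymp\int_\Theta\int_1^T\frac{dt}{\sqrt t+t\lambda_\theta^*}\,dF(\theta).$$

The order is $\sqrt T$ if $d\ge2$ or $m(0)=0$. It is $\log T$ if $d=1$ and $v_\theta^*$ has no zero in $\Theta$, with constants then depending also on $\min_\Theta|v_\theta^*|$.

### B. The Boundary of the Contraction Hypothesis

Let $n=d=1$, so that $\bar G$ is a positive number. Fix $p>1$ and an odd 1-Lipschitz function $\varphi$ such that, for some $c_1,c_2>0$,

$$0\le\varphi\le1\ \text{ on }[0,\infty),\qquad c_1y^p\le y-\varphi(y)\le c_2y^p\ \text{ on }[0,2].\tag{8}$$

Examples are $\tanh y$ for $p=3$, and $y(1+|y|^{p-1})^{-1/(p-1)}$ for any $p>1$. Take $m(x)=\varphi(\beta x/\bar G)$. Then $\kappa=\beta$, so (7) holds exactly when $\beta<1$. Define the crossover time

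$$T_\beta=|\beta-1|^{-2(p+1)/(p-1)},\qquad T_1=\infty.$$

**Theorem 4.2.** Let A1 and A3 hold in this scalar model. Uniformly in $\beta\in[1/2,2]$ and $T\ge T_0$, with constants that also depend on $\varphi$,

$$\mathcal R_f(T)\asymp\mathcal R_l(T)\asymp\begin{cases}T^{1/(p+1)},&T\le T_\beta,\\[2pt] (1-\beta)\sqrt T,&T>T_\beta,\ \beta<1,\\[2pt] (\beta-1)^{-2/(p-1)}\big(1+\log(T/T_\beta)\big),&T>T_\beta,\ \beta>1.\end{cases}$$

For $\beta\le1$ the only solution of the MF equation is $z=0$, as a comparison of supremum norms shows. That scenario supplies no excitation, and $\Gamma[0]=2(\sqrt T-1)$. The improvement at $\beta=1$ therefore comes entirely from keeping the population slightly out of equilibrium. As $p$ varies, every exponent in $(0,1/2)$ occurs.

### C. The Value of a Public Signal

Let $n=d=2$ and $Q=R=D=I$. Put

$$A_0=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad \mathbf b=\begin{bmatrix}1\\0\end{bmatrix},\qquad \mathbf c=\begin{bmatrix}1\\1\end{bmatrix},\qquad m(x)=\mathbf b\,\operatorname{sat}(4\mathbf c^\top x),$$

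where $\operatorname{sat}$ is the projection onto $[-1,1]$.

**Theorem 4.3.** In this model, let $\Theta$ be a sufficiently small closed ball about $[A_0,I]$, and let A1 hold. Then, for $T\ge T_0$,

$$\mathcal R_l(T)\asymp\sqrt T,\qquad \mathcal R_p(T)\asymp\mathcal R_f(T)\asymp\log T.$$

The logarithmic order is attained with one fair public coin toss at each of a sequence of equally spaced times.

Here a deterministic scenario can excite both inputs only in proportion to its residual. Unanticipated public shocks, by contrast, sustain an equilibrium in which the mass never settles.

## V. Conclusion

Under A1–A3, the order of the cost of adaptation is determined by the approximate solutions of the MF equation. The contraction hypothesis makes those solutions rigid, and so forces square-root regret on agents with several inputs. A degenerate equilibrium, several equilibria, or a sunspot equilibrium can each lower the order.

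The lower bounds remain valid when $F$ is unknown, whereas the upper bounds use $F$. It remains to determine how many agents must be sampled to retain the critical rates when $F$ is estimated as in [1]. Unbounded couplings and the removal of A3 are also not treated here.

## Appendix A

### Preparatory Lemmas

The map $\theta\mapsto\Pi_\theta$ is analytic near $\Theta$ [18]. Hence $e^{A_*t}$ and each of its $\theta$-derivatives are bounded by $Ce^{-ct}$. It follows that $L_\theta$ is bounded on $L^2(dt)$, and that $z\mapsto v_\theta[z]$ is bounded on $L^2(\mathbb P\otimes dt)$. For any scenario, the quantities $v_\theta(t)$ and $L_\theta v_\theta(t)$, and each of their $\theta$-derivatives, are bounded by deterministic constants.

Under any control,

$$x_i=\tilde x_i+L_{\theta_i}(u_i+K_{\theta_i}x_i),\qquad \tilde x_i(t)=\int_0^te^{A_*(\theta_i)(t-s)}D\,dw_i.\tag{9}$$

The processes $\tilde x_i$ are centred, independent and identically distributed.

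Put $\omega_\ell(\theta)=\ell/(\sqrt\ell+\lambda_\theta(\ell))$, so that $c\le\omega_\ell\le\sqrt\ell$. Since $\lambda_\theta$ is nondecreasing, summation over $\ell=1,2,4,\dots\le T$ gives

$$\Lambda_\theta\le\sum_\ell\omega_\ell(\theta)\le1+2\Lambda_\theta.\tag{10}$$

We also use the elementary inequality

$$\frac1{\sqrt t+a}\le\frac2{\sqrt t+X+a}+\frac{\mathbf 1\{\sqrt t<X\}}{\sqrt t},\qquad a,X\ge0.\tag{11}$$

For a subspace $H\subset L^2(I;\mathbb R)$, let $P_H$ be the orthogonal projection applied to each coordinate, and put $y^\perp=y-P_Hy$.

**Lemma A.1.** Let $dy=\tilde Ay\,dt+D\,dw$ start from zero, where $|\tilde A|\le C$ and $|e^{\tilde At}|\le Ce^{-ct}$. Let $I$ be an interval of length $\ell\ge1$ in its time domain.

(i) The covariance operator of $y$ on $L^2(I)$ has norm at most $C$.

(ii) With probability at least $1-Ce^{-c\ell}$, all eigenvalues of $\int_Iyy^\top$ lie in $[c\ell,C\ell]$.

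(iii) Statement (ii) also holds for $y^\perp$, if $H$ is deterministic and $\dim H\le n+d$.

Statements (ii) and (iii) hold for $y=\varepsilon_{\lfloor t\rfloor}$ as well, when $I$ has integer endpoints.

*Proof.* Young's inequality gives (i). Since $D$ is invertible, the eigenvalues of $\mathbb E\int_Iyy^\top$ have order $\ell$. For a unit vector $\alpha$, the variable $\|\alpha^\top y\|_I^2$ is a weighted sum of independent $\chi_1^2$ variables, with weights at most $C$ and total weight at most $C\ell$. Bernstein's inequality and polarization give (ii).

By (i), the coefficients of $P_Hy$ in an orthonormal basis are Gaussian with bounded variance. For any fixed $c_0>0$, the probability that $\|P_Hy\|_I^2>c_0\ell$ is therefore exponentially small. This gives (iii). For the sign process, use Hoeffding's inequality in both steps. ∎

**Lemma A.2.** Under any profile, the $\theta_i$ are conditionally independent given $\mathcal G_t$. Their conditional densities on $\Theta$ are proportional to

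$$f(\theta)\exp\Big(\int_0^t(D^{-1}\theta\psi_i)^\top D^{-1}dx_i-\tfrac12\|D^{-1}\theta\psi_i\|^2_{[0,t]}\Big).$$

*Proof.* Stop when $\sum_i\int|\psi_i|^2$ reaches a level $j$. Up to this time, Girsanov's theorem gives an equivalent measure under which the $D^{-1}x_i$ are Wiener processes independent of the parameters and signals. The controls and the stopping time are functionals of the states and signals, so Bayes' formula proves the stopped statement. Almost surely the stopping time exceeds $t$ for large $j$. ∎

### Proof of Lemma 3.1

Freeze $z=m^N$ at its value under the given profile, and drop the index $i$. For a control $u'$ with state $x'$, let $J(u';z)$ be the cost (2) with the frozen signal. Put $a'=u'+K_\theta x'$ and $e'=a'-v^{\mathcal F}[z]$.

By Itô's formula for $|x'|^2_{\Pi_\theta}$, the terms of $J(u';z)$ which do not involve $z$ add up to $\mathbb E\int|a'|_R^2$ plus a constant. By (9), Fubini's theorem and conditioning, the cross term is $-2\mathbb E\int a'^\top Rv^{\mathcal F}[z]$ plus a constant. Thus

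$$J(u';z)=\text{const}+\mathbb E\int_0^T|e'|_R^2\,dt.$$

The deviation changes the tracked signal by at most $\gamma|x'-x|/N$, and $x'-x=L_\theta(e'-e^{\mathcal F})$. Also $\|x'\|\le\|\tilde x\|+C\sqrt T+C\|e'\|$. Therefore

$$|J_i(u',u_{-i})-J(u';z)|\le\frac CN\big(T+\mathbb E\|e^{\mathcal F}\|^2+\mathbb E\|e'\|^2\big).$$

The choice $e'=0$ gives the lower bound. For the upper bound, absorb the last term into $\mathbb E\int|e'|_R^2$, which is possible for $N\ge N_0$. ∎

## Appendix B

### Proof of Proposition 3.2

Take $N\ge\max(N_0,T^2)$. Let $z=m^N$, and compute $v_\theta=v_\theta[z]$ with the filtration $\mathcal G$. Put

$$e_i=u_i+K_{\theta_i}x_i-v_{\theta_i},\qquad X_i=\|e_i\|^2.$$

The symbols $\bar{\mathbb E}$ and $\bar{\mathbb P}$ include an average over the index $i$, which is then omitted.

*(i) Removal of the deviator's forecast.* Let $y_i(t,s)=Qe^{A_*(\theta_i)(s-t)}B_ie_i(t)$. This variable is $\mathcal F_t$-measurable, so

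$$\mathbb E\int_0^Te_i^\top R\big(v_i^{\mathcal F}[z]-v_{\theta_i}\big)dt=\int_0^T\!\!\int_t^T\mathbb E\Big[y_i(t,s)^\top\big(z(s)-\mathbb E[z(s)\mid\mathcal G_t]\big)\Big]ds\,dt.$$

We may centre $y_i$ conditionally on $\mathcal G_t$ without changing the right side. By Lemma A.2 the centred variables are conditionally independent. The average over $i$ is therefore at most $C(T\,\bar{\mathbb E}X/N)^{1/2}$ in absolute value.

Expanding $e_i^{\mathcal F}=e_i-(v_i^{\mathcal F}[z]-v_{\theta_i})$ now gives $\bar{\mathbb E}\|e^{\mathcal F}\|^2\ge c\,\bar{\mathbb E}X-CT/N$. By Lemma 3.1,

$$\bar{\mathbb E}X\le C\big(\mathcal R^N+T/N\big).\tag{12}$$

*(ii) The residual.* Average (9) over the agents. The noise term has mean square norm at most $CT/N$, and the error term at most $C\bar{\mathbb E}X$.

The empirical distribution of the parameters converges to $F$ uniformly over any uniformly bounded, uniformly Lipschitz class of functions. Hence $N^{-1}\sum_iL_{\theta_i}v_{\theta_i}-\bar x[z]\to0$ in mean square, uniformly over profiles. Since $z=m(x^N)$,

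$$\rho[z]\le C\,\bar{\mathbb E}X+o(1).\tag{13}$$

*(iii) Recovery of the optimal gain from behaviour.* Fix a dyadic $\ell\in[\ell_0,T]$, where $\ell_0$ is a large constant, and let $I=[\ell/2,\ell]$. Put $\nu=n(n+d)$. Choose an $\ell^{-1/(4\nu)}$-net of $\Theta$ with at most $C\ell^{1/4}$ points.

Let $H\subset L^2(I)$ be spanned by the coordinates of the $\theta$-derivatives of $v_\theta$ and $L_\theta v_\theta$, of orders less than $4\nu$, at the net points. This subspace is $\mathcal G_\ell$-measurable, is common to all agents, and has dimension at most $C\ell^{1/4}$. Taylor's theorem gives

$$\|v_\theta^\perp\|_I^2+\|(L_\theta v_\theta)^\perp\|_I^2\le C/\ell\qquad\text{for all }\theta\in\Theta.$$

Although $H$ depends on the noises, it can capture the noise of only a few agents. Indeed, let $\hat\Sigma=N^{-1}\sum_i\tilde x_i\otimes\tilde x_i$ act on $L^2(I;\mathbb R^n)$. Lemma A.1(i) and a Hilbert–Schmidt variance estimate give $\mathbb E|\hat\Sigma|\le C+C\ell/\sqrt N\le C$. Hence

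$$\bar{\mathbb E}\|P_H\tilde x\|_I^2=\mathbb E\operatorname{tr}(P_H\hat\Sigma)\le C\ell^{1/4}.$$

Let $\mathcal E_i$ be the event that $\tilde x_i$ satisfies Lemma A.1(ii) on both $I$ and $[0,\ell]$, and that $\|P_H\tilde x_i\|_I^2+X_i\le c_0\ell$. Here $c_0$ is a small constant. Markov's inequality gives

$$\bar{\mathbb P}(\mathcal E^c)\le C\ell^{-3/4}+C\ell^{-1}\bar{\mathbb E}X.\tag{14}$$

By (9),

$$x^\perp=\tilde x-P_H\tilde x+(L_\theta v_\theta)^\perp+(L_\theta e)^\perp.$$

On $\mathcal E$ it follows that $\lambda_{\min}(\int_Ix^\perp x^{\perp\top})\ge c\ell$.

Let $\tilde K$ be the minimum norm minimizer of $K\mapsto\|u^\perp+Kx^\perp\|_I$. It is $\mathcal G_\ell$-measurable. Since $u^\perp+K_\theta x^\perp=v_\theta^\perp+e^\perp$, on $\mathcal E$ we have

$$\ell\,|\tilde K-K_\theta|^2\le C\big(\|e\|_I^2+\ell^{-1}\big),\qquad \|x\|^2_{[0,\ell]}\le C\ell.\tag{15}$$

*(iv) A limit on the accuracy of $\tilde K$.* Fix an agent and condition on $\mathcal G_\ell$. Let $\tilde\lambda$ be the least eigenvalue of $\int_0^\ell(u+\tilde Kx)(u+\tilde Kx)^\top dt$, with unit eigenvector $\xi$. For a fixed unit vector $b\in\mathbb R^n$, put

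$$\delta=(\sqrt\ell+\tilde\lambda)^{-1/2},\qquad h=\delta\,b\,\xi^\top[\tilde K,\ I_d].$$

Then $\|h\psi\|^2_{[0,\ell]}\le1$. The log-likelihood in Lemma A.2 is quadratic, and its second difference along $h$ is at least $-C$. The posterior density $\pi$ therefore satisfies

$$\pi(\theta+h)+\pi(\theta-h)\ge c\,\pi(\theta)\qquad\text{whenever }\theta\pm h\in\Theta.\tag{16}$$

Let $S=\{\theta\in\Theta:|K_\theta-\tilde K|\le c_0'\delta\}$, with $c_0'\le1$ to be chosen. If $S$ is nonempty, then $|h|\le C_0\delta\le C_0\ell^{-1/4}$ for a deterministic $C_0$. Let $\Theta_\ell$ consist of the points at distance greater than $C_0\ell^{-1/4}$ from the complement of $\Theta$.

Differentiating the Riccati equation in a direction $[\dot A,\dot B]$ gives

$$A_*^\top\dot\Pi+\dot\Pi A_*+(\dot A-\dot BK_\theta)^\top\Pi_\theta+\Pi_\theta(\dot A-\dot BK_\theta)=0.$$

Thus $\dot\Pi=0$ when $\dot A=\dot BK_\theta$. For $\theta\in S\cap\Theta_\ell$ we have $h=\delta b\xi^\top[K_\theta,I_d]+O(\delta^2)$, and hence

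$$K_{\theta\pm h}-K_\theta=\pm\delta R^{-1}\xi b^\top\Pi_\theta+O(\delta^2).$$

The leading term has norm at least $c\delta$. For small $c_0'$ and large $\ell_0$, both $\theta+h$ and $\theta-h$ therefore lie in $\Theta\setminus S$.

Integrating (16) over $S\cap\Theta_\ell$ gives $\pi(S\cap\Theta_\ell)\le C\pi(S^c)$, and so $\pi(\Theta_\ell)\le C\pi(S^c)$. Multiplying by $\delta^2$ and taking expectations, we obtain

$$\mathbb E\big[\delta^2\mathbf 1_{\Theta_\ell}(\theta)\big]\le C\,\mathbb E\min\big\{|\tilde K-K_\theta|^2,\ \ell^{-1/2}\big\}.\tag{17}$$

*(v) Summation over scales.* We have $u+\tilde Kx=v_\theta+e+(\tilde K-K_\theta)x$. On $\mathcal E$, (15) thus gives $\tilde\lambda\le C(\lambda_\theta(\ell)+X+1)$. Combining (14), (15) and (17),

$$\bar{\mathbb E}\,\frac{\ell\,\mathbf 1_{\Theta_\ell}(\theta)}{\sqrt\ell+X+\lambda_\theta(\ell)}\le C\,\bar{\mathbb E}\|e\|_I^2+C\ell^{-1/4}+C\ell^{-1/2}\,\bar{\mathbb E}X.$$

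The intervals $I$ do not overlap, and $\sum_\ell\sqrt\ell\,\mathbf 1\{\sqrt\ell<X\}\le CX$. Summing and using (11),

$$\sum_{\ell\ge\ell_0}\bar{\mathbb E}\big[\omega_\ell(\theta)\mathbf 1_{\Theta_\ell}(\theta)\big]\le C(1+\bar{\mathbb E}X).\tag{18}$$

For fixed $T$, the functions $\omega_\ell\mathbf 1_{\Theta_\ell}$ lie in a deterministic class which is totally bounded in the supremum norm. The average over agents in (18) may therefore be replaced by integration against $F$, with error $o(1)$.

It remains to restore the boundary layer. The function $\sqrt{\lambda_\theta(\ell)}$ is $C\sqrt\ell$-Lipschitz in $\theta$. Hence $\omega_\ell(\theta)\asymp\omega_\ell(\theta')$ whenever $|\theta-\theta'|\le C\ell^{-1/4}$. A homothety of ratio $1-C\ell^{-1/4}$ about an interior point maps $\Theta$ into $\Theta_\ell$. By A1,

$$\int_\Theta\omega_\ell\,dF\le C\int_{\Theta_\ell}\omega_\ell\,dF.$$

Now (10) and (18) give $\mathbb E\int\Lambda_\theta\,dF\le C(1+\bar{\mathbb E}X)+o(1)$. Together with (12) and (13), this proves the proposition. ∎

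## Appendix C

### Proof of Proposition 3.3

In steps (i)–(iv), fix one agent and condition on its parameter $\theta$ and on the entire public signal. Each $v_{\theta'}$ is then a bounded deterministic function, which we extend by zero after $T$. Write $[\,\cdot\,]_q$ for the $L^q$ norm of a random variable. Put

$$e=u+K_\theta x-v_\theta,\qquad \Delta_k=|\hat\theta_k-\theta|^2,\qquad U_k=1+t_k^{-1}\|x\|^2_{[0,t_k]}.$$

By A3 and Itô's formula for powers of $x^\top Px$, each moment of $x(t)$ is bounded uniformly in $t$. Hence $[U_k]_q\le C_q$. Since $K_\theta$ and $v_\theta$ are Lipschitz in $\theta$,

$$\|e\|_{I_k}^2\le Ct_kU_{k+1}\Delta_k+C\chi_k\sqrt{t_k}.\tag{19}$$

*(i) Excitation in the preceding epoch.* Let $k\ge1$. On $I_{k-1}$ write $u=-\hat Kx+r$, where $r$ is the feedforward input plus the dither. Given the past and the dither, $x$ is a known function plus a process of the kind in Lemma A.1.

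Apply that lemma with $H$ spanned by the coordinates of the known function and of $r$. Apply it also to the dither, with $H$ spanned by the coordinates of the feedforward input. We obtain an event $\mathcal E_k$, of probability at least $1-Ce^{-ct_k}$, on which

$$\|\hat\alpha^\top x+\xi^\top r\|^2_{I_{k-1}}\ge ct_k|\hat\alpha|^2,\qquad \|\xi^\top r\|_{I_{k-1}}^2\ge c\chi_{k-1}\sqrt{t_k}\,|\xi|^2$$

for all $\hat\alpha$ and $\xi$.

For $y=(\alpha^\top,\xi^\top)^\top$, take $\hat\alpha=\alpha-\hat K^\top\xi$, so that $y^\top\psi=\hat\alpha^\top x+\xi^\top r$ on $I_{k-1}$. On $\mathcal E_k$ we then have

$$t_k|\hat\alpha|^2\le C\,y^\top V_ky,\qquad \sqrt{t_k}\,|y|^2\le CU_k\,y^\top V_ky.\tag{20}$$

The first inequality is immediate, and it implies $\|\xi^\top r\|^2_{I_{k-1}}\le CU_k\,y^\top V_ky$. This gives the second when $\chi_{k-1}=1$. When $\chi_{k-1}=0$, the second follows from $V_k\ge V_{k-1}$.

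*(ii) Comparison with a deterministic matrix.* Let $\alpha'=\alpha-K_\theta^\top\xi$, and define $\bar V_k$ by

$$y^\top\bar V_ky=t_k|\alpha'|^2+\sqrt{t_k}\,|\xi|^2+\|\xi^\top v_\theta\|^2_{[0,t_k]}.$$

Since $\lambda_\theta(t_k)\le Ct_k$, we have $\lambda_{\min}(\bar V_k)\ge c(\sqrt{t_k}+\lambda_\theta(t_k))$. Put

$$S_k=t_k^{-1/2}\big(\|e\|^2_{[0,t_k]}+t_k\Delta_{k-1}\big),\qquad Z_k=CU_k^2(1+S_k).$$

We claim that on $\mathcal E_k$,

$$Z_k^{-1}\bar V_k\le V_k\le Z_k\bar V_k.\tag{21}$$

The right inequality follows from the identity $y^\top\psi=\alpha'^\top x+\xi^\top v_\theta+\xi^\top e$. For the left, note that $|\alpha'-\hat\alpha|^2\le C\Delta_{k-1}|\xi|^2$. By (20),

$$t_k|\alpha'|^2\le C(1+U_kS_k)\,y^\top V_ky.$$

The second term of $y^\top\bar V_ky$ is bounded by (20). Solving the identity for $\xi^\top v_\theta$ then bounds the third.

*(iii) The estimation error.* Let $\Xi_k=\int_0^{t_k}dw\,\psi^\top$ and $Y_k=\operatorname{tr}(\Xi_kV_k^{-1}\Xi_k^\top)$. Before projection, the estimation error equals $(D\Xi_k-\theta)V_k^{-1}$. Thus

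$$\Delta_k\le C(1+Y_k)/\lambda_{\min}(V_k).\tag{22}$$

For a matrix $\Upsilon$, the variable $\exp(\int(\Upsilon\psi)^\top dw-\frac12\int|\Upsilon\psi|^2dt)$ has expectation at most one. Integrate it over $\Upsilon$ with independent $\mathcal N(0,\Sigma^{-1})$ rows, where $\Sigma>0$ is deterministic. With $W=V_k-I+\Sigma$, this gives

$$\mathbb E\Big[\Big(\frac{\det\Sigma}{\det W}\Big)^{n/2}\exp\Big(\tfrac12\operatorname{tr}(\Xi_kW^{-1}\Xi_k^\top)\Big)\Big]\le1.$$

Take $\Sigma=e^{-s}\bar V_k$ with $s\ge0$. On $\mathcal E_k\cap\{Z_k\le e^s\}$, (21) gives $W\le2V_k\le2e^{2s}\Sigma$. The integral of $e^{Y_k/4}$ over this event is therefore at most $e^{C(1+s)}$. Two applications of Markov's inequality yield

$$\mathbb P\big(\mathcal E_k,\ Y_k>C(1+s)\big)\le(1+\mathbb EZ_k)e^{-s},$$

and hence

$$[Y_k\mathbf 1_{\mathcal E_k}]_q\le C_q\log(2+\mathbb EZ_k).\tag{23}$$

Set $b_k=\sqrt{t_k}\,[\Delta_k]_4$. Since $\Delta_k$ is bounded, (20), (22) and (23) give $b_k\le C\log(2+\mathbb EZ_k)$. In the other direction, (19) and Hölder's inequality give

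$$[Z_k]_2\le C(1+[S_k]_3)\le C\big(1+\max_{j<k}b_j\big).$$

Thus $b_k\le C\log(2+\max_{j<k}b_j)$, with $b_0\le C$. By induction $b_k$ is bounded. The same then holds for $[Z_k]_2$ and for each $[Y_k\mathbf 1_{\mathcal E_k}]_q$.

*(iv) The accumulated error.* The dither rule gives $\chi_k\sqrt{t_k}\le t_k/\lambda_{\min}(V_k)$. By (19), (21) and (22), on $\mathcal E_k$ we have

$$\|e\|_{I_k}^2\le CU_{k+1}(1+Y_k)Z_k\,\omega_{t_k}(\theta).$$

The complement of $\mathcal E_k$ contributes at most $Ct_ke^{-ct_k}$ to the expectation, and the interval $[0,2]$ contributes at most $C$. Hölder's inequality and (10) give $\mathbb E\|e\|^2\le C(1+\Lambda_\theta)\le C\Lambda_\theta$.

*(v) The population.* Remove the conditioning on the parameter. Given the public signal, the variables $\tilde x_i+L_{\theta_i}v_{\theta_i}$ are independent with mean $\bar x[z]$. Averaging (9) and taking full expectations,

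$$\mathbb E\|m^N-z\|^2\le2\rho[z]+C\,\mathbb E\|e_1\|^2+CT/N\le C(\Gamma[z]+T/N).$$

The public signal is independent of all other randomness, so $v_i^{\mathcal F}[z]=v_{\theta_i}$. Therefore $e_i^{\mathcal F}=e_i+v_i^{\mathcal F}[z-m^N]$, and Lemma 3.1 completes the proof. ∎

### Proof of Theorem 2.1

Part (b) is Proposition 3.3 applied to nearly optimal scenarios. Proposition 3.2 gives $\Gamma(T)\le C(1+\mathcal R_f(T))$.

For a local profile the $x_i$ are independent. By (9) and Lemma 3.1, the deterministic scenario $\bar z=m(\mathbb Ex^N)$ satisfies

$$\mathbb E\|m^N-\bar z\|^2\le C(T+\mathcal R^N)/N.$$

For fixed $T$, the functional $\Gamma[\cdot]$ is Lipschitz in $L^2(\mathbb P\otimes dt)$ on the scenarios of a given filtered space, with a constant independent of that space. Along local profiles with bounded regret, we thus have $\Gamma[m^N]-\Gamma[\bar z]\to0$. Proposition 3.2 gives $\Gamma_0(T)\le C(1+\mathcal R_l(T))$.

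By (6), the additive constants can be absorbed for $T\ge T_0$. ∎

## Appendix D

By Theorem 2.1, it suffices in each case to estimate $\Gamma$ and $\Gamma_0$.

### Proof of Theorem 4.1

By the inequalities of Young and Jensen, $z\mapsto m(\bar x[z])$ is a $\kappa$-contraction of $L^2(\mathbb P\otimes dt)$. For the constant scenario $z^*$, the functions $v_\theta[z^*]$ and $\bar x[z^*]$ differ from their steady values by $O(e^{-ct}+e^{-c(T-t)})$.

For this scenario, therefore, $\rho[z^*]\le C$ and $\sqrt t+\lambda_\theta(t)\ge c(\sqrt t+t\lambda_\theta^*)$ for $t\ge1$. This proves the upper bound.

For an arbitrary scenario, contraction gives $\mathbb E\|z-z^*\|^2\le C(1+\rho[z])$. Testing with a least eigenvector of $v_\theta^*v_\theta^{*\top}$, we find

$$\mathbb E\lambda_\theta(t)\le2t\lambda_\theta^*+X,\qquad X=C(1+\rho[z]).$$

Jensen's inequality and (11) give

$$\int_1^T\frac{dt}{\sqrt t+2t\lambda_\theta^*}\le2\,\mathbb E\Lambda_\theta+2X.$$

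Integration against $F$ proves the lower bound. Finally, $\lambda_\theta^*=0$ if $d\ge2$ or $z^*=0$. ∎

### Proof of Theorem 4.2

Take $M=1$ and put $\epsilon=|\beta-1|$. Extend each scenario by zero outside $[0,T]$, and let $y=\bar x[z]/\bar G$. By (4),

$$y(t)=\int_0^t\!\!\int_0^\infty k(r,r')\,\mathbb E[z(t-r+r')\mid\mathcal H_{t-r}]\,dr'\,dr,\tag{24}$$

where

$$k(r,r')=\frac Q{R\bar G}\int_\Theta B^2e^{A_*(r+r')}\,dF.$$

This is a probability density on $[0,\infty)^2$ with exponential tails. In particular $|y|\le1$.

*(i) Upper bounds.* Let $z$ be deterministic and nonincreasing, with values in $(0,1]$. Its extension has total variation at most 2, so (24) gives $\|y-z\|^2\le\int_0^T|y-z|\le C$. Also $|v_\theta(s)|\ge cz(t)$ for $s\le t-1/2$. Hence

$$\Gamma[z]\le C+C\int_1^T\Big(|z-\varphi(\beta z)|^2+\frac1{t\,z^2}\Big)dt.\tag{25}$$

By (8), $|z-\varphi(\beta z)|\le\epsilon z+Cz^p$. Let $a(t)=\min\{1,t^{-1/(2p+2)}\}$.

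For $\beta\le1$, take $z=\min\{a,\epsilon^{-1/2}t^{-1/4}\}$, with $z=a$ when $\epsilon=0$. The integrand in (25) is at most $C(t^{-p/(p+1)}+\epsilon t^{-1/2})$. Thus $\Gamma_0\le C(T^{1/(p+1)}+\epsilon\sqrt T)$.

For $\beta>1$, the equation $a_*=\varphi(\beta a_*)$ has a root in $(0,1]$. By (8) it satisfies $a_*\asymp\epsilon^{1/(p-1)}$. Take $z=\max\{a,a_*\}$. Up to the time $a_*^{-2p-2}\asymp T_\beta$, the integrand in (25) is at most $Ct^{-p/(p+1)}$. Afterwards it equals $1/(ta_*^2)$. Integration gives the remaining upper bounds.

*(ii) The energy available for a given residual.* For an arbitrary scenario put

$$\bar\rho=1+\rho[z],\qquad S(t)=\mathbb E\|z\|^2_{[0,t]},\qquad Y(t)=\mathbb E\|y\|^2_{[0,t]}.$$

Jensen's inequality in (24) and in (4) gives $Y\le S+C$ and $\mathbb E\lambda_\theta\le C(S+1)$. Consequently

$$1+\Gamma[z]\ge\bar\rho+c\int_1^T\frac{dt}{\sqrt t+S(t)}.\tag{26}$$

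Pointwise, $z^2\le\varphi(\beta y)^2+2|z|\,|z-\varphi(\beta y)|$. By (8), $\varphi(\beta y)^2\le\beta^2y^2-c|y|^{p+1}$. Integrating, and using Jensen's inequality once more,

$$S\le\beta^2(S+C)-ct\,(Y/t)^{(p+1)/2}+2\sqrt{S\bar\rho}.$$

We also have $S\le8Y+2\bar\rho$. Thus either $S\le4\bar\rho$, or $Y\ge S/16$ and the quantity $s=\sqrt{S/t}$ satisfies

$$(1-\beta^2)s+cs^p\le C\sqrt{\bar\rho/t}.$$

In either case,

$$S(t)\le C\big(\epsilon^{2/(p-1)}t+t^{1-1/p}\bar\rho^{1/p}+\bar\rho\big),\tag{27}$$

and, when $\beta<1$,

$$S(t)\le C\bar\rho/\epsilon^2.\tag{28}$$

*(iii) Lower bounds.* Let $2\le t\le\min(T,T_\beta)$. If $\bar\rho\le t^{1/(p+1)}$, then (27) gives $\sqrt t+S(t)\le Ct^{p/(p+1)}$. Whether or not this condition holds, (26) yields

$$1+\Gamma[z]\ge ct^{1/(p+1)}.\tag{29}$$

This proves the first case of the theorem.

Let $\beta<1$. If $\bar\rho\le\epsilon\sqrt T$, then (28) gives $\sqrt T+S(T)\le C\sqrt T/\epsilon$. In the same way, (26) yields $1+\Gamma[z]\ge c\epsilon\sqrt T$.

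Finally let $\beta>1$ and $T>T_\beta$. Put $G=\epsilon^{-2/(p-1)}\ge1$, so that $T_\beta=G^{p+1}$, and write $\bar\rho=\mu G$. For $t\ge(1+\mu)T_\beta$, (27) gives $\sqrt t+S(t)\le Ct/G$. By (26),

$$1+\Gamma[z]\ge\mu G+cG\log_+\frac T{(1+\mu)T_\beta}\ge cG\log\frac T{T_\beta}.$$

Also $1+\Gamma[z]\ge cG$. This follows from (29) at $t=T_\beta$, and is trivial if $T_\beta<2$. The additive 1 is absorbed by (6). ∎

### Proof of Theorem 4.3

Take $M=1$. At $[A_0,I]$ we have $\Pi=I$ and $A_*=A_0-I$. For a small ball, A3 holds, every $B$ is invertible, and $(A_*)_{12}\ne0$.

*(i) The frequency response.* For a deterministic $z$, extended by zero, (4) gives

$$L_\theta v_\theta[z](t)=(k_\theta*z)(t)-e^{A_*t}\Sigma_\theta\int_0^\infty e^{A_*^\top s}z(s)\,ds.\tag{30}$$

Here $\Sigma_\theta=\int_0^\infty e^{A_*s}BB^\top e^{A_*^\top s}ds$, and the kernel $k_\theta$ decays exponentially in both directions. With the convention $\hat k(\omega)=\int k(t)e^{-\mathrm i\omega t}dt$,

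$$\hat k_\theta(\omega)=(\mathrm i\omega-A_*)^{-1}BB^\top(-\mathrm i\omega-A_*^\top)^{-1}.$$

Since $n=2$, we can write

$$\mathbf c^\top\hat k_\theta(\omega)\mathbf b=\frac{a_0+\mathrm ia_1\omega+a_2\omega^2}{|\det(\mathrm i\omega-A_*)|^2},$$

with real coefficients continuous in $\theta$. At the centre of the ball this equals $(2+2\mathrm i\omega+\omega^2)/(4+\omega^4)$. For a small ball, the average $g=\int\mathbf c^\top\hat k_\theta\mathbf b\,dF$ therefore satisfies

$$\omega\operatorname{Im}g(\omega)\ge\frac{c\,\omega^2}{1+\omega^4},\qquad 4g(0)>1.\tag{31}$$

*(ii) Deterministic scenarios.* Put $\sigma=\mathbf c^\top\bar x[z]$, $\phi=\operatorname{sat}(4\sigma)$ and $r=z-\mathbf b\phi$ on $[0,T]$. Extend $\phi$ and $r$ by zero. Then $\|r\|^2=\rho[z]$. Let

$$E=\int\frac{\omega^2}{1+\omega^4}\,|\hat\phi(\omega)|^2\,d\omega.$$

The product $\phi\dot\sigma$ is the time derivative of a fixed function of the bounded quantity $\sigma$. Hence $|\int_0^T\phi\dot\sigma\,dt|\le C$.

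Now evaluate this integral by (30) and Parseval's identity, with $z=\mathbf b\phi+r$. The last term of (30) contributes $O(1)$. The convolution with $\mathbf b\phi$ contributes

$$-\frac1{2\pi}\int\omega\operatorname{Im}g\,|\hat\phi|^2\,d\omega\le-cE.$$

The convolution with $r$ contributes at most $C\sqrt{E\rho[z]}$ in absolute value, since $|\omega\hat k_\theta|\le C|\omega|/(1+\omega^2)$. It follows that $E\le C(1+\rho[z])$.

For each $\theta$, choose a unit vector $\xi$ orthogonal to $B^\top A_*^{-\top}\mathbf b$. Then

$$|\xi^\top B^\top(-\mathrm i\omega-A_*^\top)^{-1}\mathbf b|\le\frac{C|\omega|}{1+\omega^2}.$$

Consequently $\lambda_\theta(T)\le\|\xi^\top v_\theta\|^2\le C(E+\rho[z])\le C(1+\rho[z])$, and

$$\Gamma[z]\ge\rho[z]+\frac{T-1}{\sqrt T+C(1+\rho[z])}\ge c\sqrt T.$$

With (6), this gives $\Gamma_0(T)\asymp\sqrt T$.

*(iii) A self-fulfilling transient.* We use Krein's theorem [19]. If $k\in L^1(\mathbb R)$ and $1-\hat k$ has no real zero, then $h\mapsto h-k*h$ is Fredholm on $L^2(0,\infty)$. With our Fourier convention, its index is the counterclockwise winding number of $1-\hat k(\omega)$ about zero as $\omega$ increases.

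By (31), the curve $1-4g$ starts at 1 and stays in the upper half plane for $\omega<0$. It crosses the negative real axis at $\omega=0$ and returns to 1 through the lower half plane. Its winding number is $+1$.

Define $\mathcal Kh=4\mathbf c^\top\bar x[\mathbf bh]$ with $T=\infty$. By (30), $\mathcal K$ is a convolution operator on the half line plus a Hilbert–Schmidt operator. The same is true after conjugation by $e^{\alpha t}$ for a small $\alpha>0$, and the winding number is unchanged. Thus $I-\mathcal K$ has index 1 on the weighted space. There is therefore a real $h\ne0$ with $h=\mathcal Kh$ and $e^{\alpha t}h\in L^2$.

The equation $h=\mathcal Kh$ shows that $h$ is continuous and $h(0)=0$. With the Cauchy–Schwarz inequality it also gives $|h(t)|\le Ce^{-\alpha t}$.

Put

$$p_\theta(t)=\int_t^\infty e^{A_*^\top(s-t)}\mathbf b\,h(s)\,ds,\qquad q_\theta=B^\top p_\theta.$$

We claim that the values of $q_\theta$ span $\mathbb R^2$. Otherwise $p_\theta=\zeta(t)p^0$ for a fixed vector $p^0\ne0$, and

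$$\dot\zeta\,p^0=-\zeta A_*^\top p^0-\mathbf bh.$$

If $p_2^0\ne0$, the second coordinate shows that $\zeta$ is a multiple of an exponential. So is $h$, and $h(0)=0$ forces $h=0$. If $p_2^0=0$, the second coordinate and $(A_*)_{12}\ne0$ give $\zeta=0$, and again $h=0$. This proves the claim.

By compactness of $\Theta$, there is $\tau>0$ such that $\int_0^\tau q_\theta q_\theta^\top dt\ge cI$ for every $\theta\in\Theta$.

*(iv) The random scenario.* Reveal an independent fair sign $s_j$ at each time $j\tau$, $j\ge0$. Put

$$z(t)=a\,\mathbf b\sum_{j\tau\le t}s_j\,h(t-j\tau),$$

with $a>0$ small enough that $|z|\le1$. Future signs have conditional mean zero. On the infinite horizon, therefore,

$$v_\theta(t)=a\sum_{j\tau\le t}s_j\,q_\theta(t-j\tau),\qquad 4\mathbf c^\top\bar x[z](t)=a\sum_{j\tau\le t}s_j\,(\mathcal Kh)(t-j\tau).$$

Since $\mathcal Kh=h$ and the saturation is inactive, $z=m(\bar x[z])$. Truncation at $T$ changes $v_\theta$ and $\bar x[z]$ by $O(e^{-c(T-t)})$. It produces a residual $\rho[z]\le C$ and changes each excitation matrix by $O(1)$.

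On $[j\tau,(j+1)\tau)$, the infinite horizon input is $as_jq_\theta(\cdot-j\tau)$ plus a bounded function of the earlier signs. Its Gram matrix on that interval is therefore at least $cI+s_jW_j$, where $W_j$ is bounded and determined by the earlier signs.

The matrix martingale $\sum_js_jW_j$ has second moment $O(t)$ at time $t$. Chebyshev's inequality gives $\mathbb P(\lambda_\theta(t)<ct)\le C/t$, and hence

$$\mathbb E\,\frac1{\sqrt t+\lambda_\theta(t)}\le\frac Ct.$$

Thus $\Gamma[z]\le C\log T$. With (6), this gives $\Gamma(T)\asymp\log T$. ∎

## References

[1] A. C. Kizilkale and P. E. Caines, "Mean field stochastic adaptive control," *IEEE Trans. Automat. Control*, vol. 58, 2013; arXiv:1210.5493.

[2] M. Huang, P. E. Caines and R. P. Malhamé, "Large-population cost-coupled LQG problems with nonuniform agents: Individual-mass behavior and decentralized ε-Nash equilibria," *IEEE Trans. Automat. Control*, vol. 52, 2007.

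[3] T. Li and J.-F. Zhang, "Asymptotically optimal decentralized control for large population stochastic multiagent systems," *IEEE Trans. Automat. Control*, vol. 53, 2008.

[4] T. E. Duncan, L. Guo and B. Pasik-Duncan, "Adaptive continuous-time linear quadratic Gaussian control," *IEEE Trans. Automat. Control*, vol. 44, 1999.

[5] J. W. Polderman, "On the necessity of identifying the true parameter in adaptive LQ control," *Systems Control Lett.*, vol. 8, 1986.

[6] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," *Proc. ICML*, 2020.

[7] A. Cassel, A. Cohen and T. Koren, "Logarithmic regret for learning linear quadratic regulators efficiently," *Proc. ICML*, 2020.

[8] I. Ziemann and H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," arXiv:2201.01680.

[9] F. Wang and L. Janson, "Rate-matching the regret lower-bound in the linear quadratic regulator with unknown dynamics," arXiv:2202.05799.

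[10] Z. Liu, "Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR," arXiv:2609.37063.

[11] P. R. Kumar and L. Praly, "Self-tuning trackers," *SIAM J. Control Optim.*, vol. 25, 1987.

[12] M. Gagrani, S. Sudhakara, A. Mahajan, A. Nayyar and Y. Ouyang, "Thompson sampling for linear quadratic mean-field teams," *Proc. IEEE CDC*, 2021.

[13] A. Cohen, R. He and Y. Wang, "Thompson sampling algorithm for stochastic games," arXiv:2601.20973.

[14] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *Proc. NIPS*, 2011.

[15] O. J. Blanchard and C. M. Kahn, "The solution of linear difference models under rational expectations," *Econometrica*, vol. 48, 1980.

[16] M. Woodford, "Stationary sunspot equilibria in a finance constrained economy," *J. Econom. Theory*, vol. 40, 1986.

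[17] V. M. Popov, "Absolute stability of nonlinear systems of automatic control," *Automat. Remote Control*, vol. 22, 1961.

[18] D. F. Delchamps, "Analytic feedback control and the algebraic Riccati equation," *IEEE Trans. Automat. Control*, vol. 29, 1984.

[19] M. G. Krein, "Integral equations on a half-line with kernel depending upon the difference of the arguments," *Amer. Math. Soc. Transl.* (2), vol. 22, 1962.
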